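# What a Coordinator Saves: Near-Tight Time–Communication Trade-offs for Zero-Respecting Strongly Convex Learning on Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous decentralized federated learning systems such as DySTop exchange models peer to peer, but rely on a coordinator that watches the network and selects the links. We determine, up to logarithmic factors, how much communication such a coordinator saves and how fresh its information must be.

We consider $N$ workers with exact gradients of smooth strongly convex losses of condition number $\kappa$. Their contacts are undirected, have degree at most a constant $B$, and change unpredictably subject to a flooding time of at most $D$ rounds. Control messages are free. Every model-sized vector is charged, and one contact may carry several vectors. The coordinator sees the network with a delay of $\Delta$ rounds.

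Let $K=\sqrt\kappa\ln(1/\epsilon)$, and suppose that $D,\kappa\ge N$, $\epsilon\le1/\kappa$ and $\log N\lesssim r\le N$. For randomized zero-respecting protocols, and contacts that may adapt to past transfers, we prove that the optimal worst-case cost of reaching relative squared error $\epsilon$ within $rKD$ rounds is
$$\tilde\Theta\Big(NK\min\big\{(B+1)^{\Delta/2},\,(N/r)^{1/3}\big\}\Big).$$
With a real-time coordinator, or with none, the same formula holds for contacts fixed in advance. In this setting, near-optimal training time therefore costs $\tilde\Theta(NK)$ vectors with a real-time coordinator and $\tilde\Theta(N^{4/3}K)$ without one.

## I. Introduction

Decentralized federated learning (DFL) replaces the parameter server by direct exchanges between workers. At the network edge, the available links change as workers move, compute and disconnect. A training mechanism must decide online which links to use, and it is judged by its completion time and its communication overhead.

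DySTop, proposed by Shi et al. [1], assigns this decision to a coordinator. The coordinator handles no models. It collects status reports, activates workers and constructs the topology of each round. The reported savings are substantial, but the design brings back a central component. This raises two questions. Could a sufficiently clever local rule achieve the same time and communication? If not, how stale may the coordinator's reports be?

Three features of the problem make these questions difficult.

- **Unknown future contacts:** A declined transfer may have been the only route out of a group of workers for a long time.
- **Invisible replication:** A worker that forwards a vector cannot tell whether many others are forwarding the same vector.
- **Aggregation and sampling:** Vectors can be added in transit, and training need not hear from every worker in every iteration. Lower bounds for disseminating separate messages therefore do not apply.

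We answer both questions for smooth strongly convex losses with exact gradients. The lower bounds cover randomized zero-respecting protocols, a class that contains model averaging, gradient tracking, momentum and unlimited local training. Table I summarizes the results.

**Table I.** Optimal number of transmitted vectors for the deadline $rKD$. The assumptions are those of Theorem 3: $D,\kappa\ge N$, $\epsilon\le1/\kappa$ and $\log N\lesssim r\le N$. Here $B$ is constant and $\tilde\Theta$ hides powers of $\log N$.

| Coordinator | Contacts | Cost |
|---|---|---|
| Real-time | Oblivious or adaptive | $\tilde\Theta(NK)$ |
| Delay $\Delta$ | Adaptive | $\tilde\Theta(NK\min\{(B+1)^{\Delta/2},(N/r)^{1/3}\})$ |
| None, or delay $\ge\log_{B+1}N$ | Oblivious or adaptive | $\tilde\Theta(NK(N/r)^{1/3})$ |

The contributions are the following.

- We construct contact schedules on which moving information out of a group of workers costs $\Omega(N)$ transfers in expectation, apart from rare free exits. Without a coordinator, one random schedule works against all protocols.
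- We derive the lower bounds in Table I. We also bound the cost of a single aggregation, with no restriction on the contents of the transfers.
- We give a token merging algorithm (TMA) and a sampled training algorithm (STA) that match these bounds up to logarithmic factors. They may bundle several vectors on one contact and are charged for each.

Section II discusses earlier work and Section III defines the problem. Section IV proves the lower bounds, Section V gives the algorithms and the resulting trade-off, and Section VI concludes. The work is theoretical and reports no experiments.

## II. Related Works

### A. Topology Construction in DFL

MATCHA [2] samples sparse topologies for synchronous training. AsyDFL [3] selects neighbors for asynchronous training, SA-ADFL [4] controls staleness, and DySTop [1] combines the two decisions. These works analyze particular update rules. They do not bound what other mechanisms could achieve with less information about the network.

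### B. Complexity of Decentralized Optimization

Arjevani and Shamir [5] and Scaman et al. [6] prove round lower bounds by dividing a quadratic chain between distant workers. Kovalev et al. [7] obtain optimal round complexity for time-varying gossip matrices. Liang et al. [8] obtain exact convergence on time-varying row-stochastic networks. Time complexity under heterogeneous speeds and bandwidths is studied in [9], [10]. These results measure rounds or time, whereas we count transmissions under a deadline.

Our hard losses combine the divided chain of [5], [6] with the parallel chains used for finite sums [11], [12]. The zero-respecting model comes from [13]. The iteration inside STA is minibatch loopless Katyusha [14]–[16], whose short analysis we include for completeness. Running that method with plain flooding costs $O(N^{3/2}K)$ vectors. The improvement to $N^{4/3}K$ comes from TMA.

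### C. Communication Cost in Dynamic Networks

Dissemination time in adversarial networks is studied in [17], [18]. Ahmadi et al. [19] bound the message cost of forwarding tokens that cannot be combined. Bramas et al. [20] study online aggregation when each node may transmit only once.

The closest lower-bound idea is due to Georgiou et al. [21]. They show that an adaptive adversary can force asynchronous gossip with crashes to be either slow or message-intensive. Our adaptive gate uses a similar dichotomy. In their model an oblivious adversary permits efficient gossip, whereas our separation also holds for oblivious schedules. TMA draws on fragment merging [22] and on limited replication in delay-tolerant routing [23].

We know of no earlier lower bound that separates coordinated from uncoordinated training by a polynomial factor in communication.

## III. System Overview and Problem Formulation

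### A. Preliminaries

The workers $v_1,\dots,v_N$ minimize $F(\mathbf w)=\sum_i\alpha_iF_i(\mathbf w)$ over $\mathbb R^d$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Worker $v_i$ can evaluate $\nabla F_i$. The minimizer is $\mathbf w^*$ and the minimum is $F^*$.

The contacts available in round $t$ form an undirected graph $\mathcal G_t$ of maximum degree at most $B\ge1$. This graph may be disconnected. A *journey* is a path whose edges occur in strictly increasing rounds. The schedule $(\mathcal G_t)$ has *flooding time at most $D$* if every window of $D$ consecutive rounds contains a journey from every worker to every other worker.

An *oblivious* schedule is fixed before the protocol's coins are tossed. In an *adaptive* schedule, $\mathcal G_t$ may depend on the transfers made before round $t$. Every realization must obey the bounds $B$ and $D$.

### B. System Overview

The workers know the numerical parameters and the weights. They share a clock and random coins. Round $t$ has four steps.

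1. The coordinator announces $\mathcal G_1,\dots,\mathcal G_{t-\Delta}$ to everyone.
2. Workers exchange any number of free control messages along the edges of $\mathcal G_t$.
3. Workers make *transfers* along edges of their choice. A transfer carries one or more vectors that the sender held at the start of the round.
4. Workers perform any amount of local computation.

Thus $\Delta=0$ is a real-time coordinator, and $\Delta=\infty$ means that there is none. For fixed losses and coins, the announcement determines every instruction that a coordinator could derive from reports that are $\Delta$ rounds old.

The model has the following **locality property**. For fixed losses and coins, the transfers inside a component of $\mathcal G_t$ are determined by the announcement, the component itself, and what its members saw in earlier rounds.

**Definition 1 (Zero-Respecting Protocol):** Each worker has a set of *known* coordinates, initially empty, and holds only vectors supported on that set. Evaluating its local gradient at such a vector adds the support of the gradient. A transfer adds the coordinates known to the sender. Control messages and announcements add none.

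### C. Problem Formulation

Let $\kappa$ be the condition number defined in Section IV-A, and put
$$K=\sqrt\kappa\ln(1/\epsilon),\qquad \Lambda=\lceil\log_2N\rceil .$$
A protocol must stop within $rKD$ rounds, at which point $v_1$ outputs a vector $\hat{\mathbf w}$. We study
$$
\textbf{(P1)}:\quad \inf_{\text{protocols}}\ \sup\ \mathbb E[\text{number of vectors transferred}]
\quad\text{s.t.}\quad
\Pr\big[\|\hat{\mathbf w}-\mathbf w^*\|^2\le\epsilon\|\mathbf w^*\|^2\big]\ge\tfrac12 .
$$
The infimum is over zero-respecting protocols. The supremum and the constraint range over all dimensions, weights, admissible losses and schedules. We write $C_{\rm obl}$ and $C_{\rm adp}$ for the values under oblivious and adaptive schedules, so that $C_{\rm obl}\le C_{\rm adp}$.

## IV. Lower Bound Analysis

### A. Assumptions

As in [1], admissible losses satisfy the following two conditions.

**Assumption 1 (Smoothness):** Every $F_i$ is $L$-smooth.

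**Assumption 2 (Convexity):** Every $F_i$ is $\mu$-strongly convex.

We set $\kappa=L/\mu$. Throughout this section, a transfer is charged only one unit, however many vectors it carries.

### B. Analysis of Communication Bounds

Fix an integer $1\le k\le N/4$, and let
$$W=\lfloor N/4\rfloor,\qquad h=\lfloor N/(4k)\rfloor\ge N/(8k).$$
Divide the workers into a *base* of $W$ workers containing $v_1$, *cores* $U_1,\dots,U_k$ of $h$ workers each, and at least $N/2$ *relays*.

We track the information of each core by marks. Workers of $U_a$ are always *$a$-marked*. Any other worker becomes $a$-marked when it receives a transfer from a worker that was $a$-marked at the start of the round.

After the transfers of a round, the analysis may *declare an escape* of $a$. This erases all $a$-marks outside $U_a$. The declarations are *valid* if, in every round, no base worker remains marked after them. Let $X$ be the total number of escapes. Marks and escapes do not affect the protocol.

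#### 1) Accuracy Requires Many Escapes

**Lemma 1:** *Let $\kappa\ge2$ and $\epsilon\le1/4$. There are admissible losses, with $\alpha_i=1/N$, for which the following holds. If the declarations are valid and a zero-respecting execution has $\|\hat{\mathbf w}-\mathbf w^*\|^2\le\epsilon\|\mathbf w^*\|^2$, then $X\ge K\sqrt k/48$.*

*Proof.* Let $\gamma=(L-\mu)h/(2N)$, so that $\gamma/\mu\ge\kappa/(32k)$. Define $\rho=e^{-\eta}\in(0,1)$ by $\gamma(1-\rho)^2=\mu\rho$. Since $(1-\rho)^2/\rho=4\sinh^2(\eta/2)\ge\eta^2$, we have
$$\eta\le6\sqrt{k/\kappa}.\tag{1}$$

Choose $J\ge1$ with $\rho^{4J}\le\epsilon$. The model has coordinates $w_{a,j}$ for $1\le a\le k$ and $1\le j\le2J$. Put
$$
f_a=(w_{a,1}-1)^2+\sum_{j=1}^{J-1}(w_{a,2j}-w_{a,2j+1})^2+(1-\rho)w_{a,2J}^2,
\qquad
\bar f_a=\sum_{j=1}^{J}(w_{a,2j-1}-w_{a,2j})^2 .
$$
Let $F_i=\frac\mu2\|\mathbf w\|^2+\frac{L-\mu}4\phi_i$, where $\phi_i=f_a$ on $U_a$, $\phi_i=\frac hW\sum_a\bar f_a$ on the base, and $\phi_i=0$ on the relays. Each $\phi_i$ has Hessian between $0$ and $4I$, so the losses are admissible. Moreover,
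$$F=\frac\mu2\|\mathbf w\|^2+\frac\gamma2\sum_a(f_a+\bar f_a).$$
Substitution into $\nabla F=0$ shows that $w^*_{a,j}=\rho^j$.

Let $m_a$ be the number of escapes of $a$ so far. We claim that in block $a$ nobody knows a coordinate beyond $2m_a+1$, and that only $a$-marked workers can know coordinate $2m_a+1$. Transfers and declarations preserve this claim. Local computation preserves it for each type of worker:

- A worker of $U_a$ is marked, and $f_a$ does not link $2m_a+1$ to $2m_a+2$.
- A base worker is unmarked, and $\bar f_a$ does not link $2m_a$ to $2m_a+1$.
- The gradients of the other workers add no coordinate in block $a$.

The output therefore vanishes in block $a$ beyond coordinate $2m_a$. Summing the geometric tails and applying Jensen's inequality gives
$$
\frac{\|\hat{\mathbf w}-\mathbf w^*\|^2}{\|\mathbf w^*\|^2}\ \ge\ \frac1k\sum_a\big(\rho^{4m_a}-\rho^{4J}\big)\ \ge\ e^{-4\eta X/k}-\epsilon .
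$$
Accuracy thus requires $X\ge\frac k{4\eta}\ln\frac1{2\epsilon}$. The lemma follows from (1) and $\ln\frac1{2\epsilon}\ge\frac12\ln\frac1\epsilon$. ∎

#### 2) The Key Lemma

Fix $a$, and write "marked" for "$a$-marked". Take a nonempty set $S$ of *roots* and a list of $W$ other workers, all unmarked.

A *fan* is the following sequence of contact graphs. Initially the fan contains only the roots. In each round, every worker already in the fan is the center of a star whose leaves are the next $B$ workers on the list. This continues until the list is exhausted, so the last round may be incomplete. There are no other contacts. The fan lasts $\ell\le\Lambda$ rounds, where $\ell$ is the least integer with
$$|S|(B+1)^\ell\ge W+|S|.\tag{2}$$

For a listed worker $v$, the *branch to $v$* keeps only some of these stars. It keeps the star in which $v$ joins. Working backward, whenever it keeps a star, it also keeps the star of the previous round that contains that star's center. All other contacts are deleted. The branch lasts $\ell$ rounds, involves at most $B\Lambda$ listed workers, and contains a journey from a root to $v$.

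**Lemma 2:** *Suppose $\ell\le\Delta$. Fix the losses, the coins and the preceding schedule. The number of listed workers $v$ that are marked at the end of the branch to $v$ is at most the number of transfers made in the fan.*

*Proof.* Compare the execution on the fan with the execution on the branch to $v$. Since $\ell\le\Delta$, the announcements during these rounds concern only the preceding schedule, so they agree.

We show by induction over the kept stars that their members have the same observations and marks in both executions. The leaves of a kept star have had no contact since the fan began. Its center either is a root in the first round or belongs to the previous kept star. The star is an entire component in both executions. By locality, its control messages and transfers agree, which completes the induction.

Consequently, if $v$ is marked at the end of its branch, then in the fan it receives a transfer when it joins. These transfers are distinct for distinct $v$. ∎

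Averaging over a uniformly random $v$ and over the coins yields
$$
\mathbb E[\text{transfers in the fan}]\ \ge\ W\cdot\Pr[\text{a random branch ends at a marked worker}].\tag{3}
$$
This inequality also holds conditionally on any preceding history.

#### 3) Two Gates

The schedule maintains disjoint *clusters* $C_a\supseteq U_a$, each consisting of a core and some relays. Between gates, every $a$-marked worker lies in $C_a$. The relays outside all clusters form the *pool*. Every fan or branch lists the first $W$ workers of the current pool.

A *gate* provides a journey from $U_a$ to the pool while making it expensive to send marks along that journey.

**Oblivious gate.** Draw $j\in\{0,\dots,\Lambda\}$ independently, with probabilities $p_j=2^j/(2^{\Lambda+1}-1)$. Let $u_0$ be a fixed worker of $U_a$.

1. For $i=1,\dots,j$, run a uniformly random branch with the single root $u_{i-1}$. Call its endpoint $u_i$, and move all its workers into $C_a$.
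2. Run the fan with root $u_j$, leaving its listed workers in the pool.

**Adaptive gate.** Use all of $U_a$ as roots, and make at most $\Lambda$ attempts. Before each attempt, let $\pi$ be the probability that a uniformly random branch would end at a marked worker, conditional on all graphs and transfers so far.

1. If $\pi\ge1/2$, run the fan and stop.
2. Otherwise, run a random branch and move all its workers except the endpoint into $C_a$. If the endpoint is unmarked, leave it in the pool and stop. If it is marked, move it into $C_a$ and continue.

If no attempt stops the gate, run the fan. The listed workers of a fan always stay in the pool.

**Lemma 3:** *Use the oblivious gate with $(B+1)^\Delta\ge N$, or the adaptive gate with $(B+1)^\Delta\ge4k$. Suppose that the pool always has at least $W$ workers. The gate lasts at most $\Lambda(\Lambda+1)$ rounds and moves at most $B\Lambda^2$ workers into $C_a$. It contains a journey from $U_a$ to a worker left in the pool. Moreover,*
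$$
\Pr[\text{some pool worker is marked at the end}]\le\frac1N+\frac2W\,\mathbb E[\text{transfers in the gate}].\tag{4}
$$

*Proof.* The assumptions and (2) give $\ell\le\Delta$. For the adaptive gate, this follows from $4kh\ge N/2\ge W+h$. Each gate consists of at most $\Lambda$ branches and at most one fan, which gives the two size bounds. The journey is obtained by following the branches and the fan in the oblivious gate, and the last branch or fan in the adaptive gate.

*Oblivious gate.* Let $\pi_i$ be the probability that $u_i$ is marked after $i$ random branches. The protocol cannot see future contacts, so this probability is the same for every value $j\ge i$. A pool worker can become marked only if $u_j$ is marked. Hence the left side of (4) is at most
$$\sum_{j=0}^{\Lambda}p_j\pi_j\le p_0+2\sum_{j=0}^{\Lambda-1}p_j\pi_{j+1}.$$
Given $j<\Lambda$, inequality (3) shows that the final fan makes at least $W\pi_{j+1}$ transfers in expectation. Since $p_0\le1/N$, inequality (4) follows.

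*Adaptive gate.* A pool worker can remain marked only if a fan is run. Conditional on its history, each attempt continues with probability at most $1/2$. All $\Lambda$ attempts therefore continue with probability at most $2^{-\Lambda}\le1/N$. Any other fan is run with $\pi\ge1/2$, and by (3) it makes at least $W/2$ transfers in conditional expectation. This again gives (4). ∎

#### 4) The Hard Schedule

**Lemma 4:** *Suppose that $20k\Lambda^2\le D$ and $P:=\lfloor N/(8Bk\Lambda^2)\rfloor\ge1$. Under either condition of Lemma 3, there is a random schedule of degree at most $B$ and flooding time at most $D$, with valid declarations, that has the following property. If a protocol makes $C$ transfers in expectation during the first $R\lfloor D/2\rfloor$ rounds, then the escapes in those rounds satisfy*
$$
\mathbb E[X]\le k\Big\lfloor\frac{R-1}P\Big\rfloor+\frac{kR}N+\frac{2C}W .\tag{5}
$$
*With the oblivious gate, the schedule is independent of the protocol and its coins.*

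*Proof.* To *mix* a set of workers, run the matchings of a binomial tree toward its root and then in reverse. This gives journeys between all its members within $2\Lambda$ rounds.

The schedule consists of *epochs*, each with four steps.

1. Mix each cluster. In parallel, mix the workers outside the clusters.
2. For $a=1,\dots,k$ in turn, run a gate for $C_a$. If it leaves an $a$-marked pool worker, declare an escape of $a$. Then let the pool worker at the end of the gate's journey meet $v_1$ for one round.
3. Mix the workers outside the clusters.
4. Move one pool worker into each cluster, and then mix each cluster.

An epoch takes at most $6\Lambda+k(\Lambda^2+\Lambda+1)\le10k\Lambda^2$ rounds. We pad it with empty graphs to length $\lfloor D/2\rfloor$. Before epochs $P+1,2P+1,\dots$, we *reset*: every cluster is reduced to its core, the released relays return to the pool, and one escape is declared for each $a$.

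Between resets, the pool loses at most $Pk(B\Lambda^2+1)\le N/4$ workers. It therefore always contains at least $W$ workers.

Steps 1 and 2 give every worker a journey to $v_1$. Steps 3 and 4 give $v_1$ a journey to every worker. Every window of $D$ rounds contains a full epoch, so the flooding time is at most $D$. Each graph is a matching or a disjoint union of stars with at most $B$ leaves.

Outside its own gate, a cluster has only internal contacts. Base workers take no part in gates. Hence $a$-marks stay in $C_a$ between gates, and the declarations are valid. The resets contribute the first term of (5). Summing (4) over the $kR$ gates, which occupy disjoint rounds, gives the other two terms. ∎

#### 5) Communication Bound for Training

**Theorem 1:** *Consider* (P1) *with $\kappa\ge2$, $\epsilon\le1/4$ and $r\ge1$. For parts* (a) *and* (b), *let $k\ge1$ be an integer with*
$$2^{15}Br\Lambda^2k^{3/2}\le N,\qquad 20k\Lambda^2\le D.\tag{6}$$

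(a) *If $(B+1)^\Delta\ge N$, then $C_{\rm obl}\ge NK\sqrt k/1920$.*

(b) *If $(B+1)^\Delta\ge4k$, then $C_{\rm adp}\ge NK\sqrt k/1920$.*

(c) *If $D\ge N\ge4$, then $C_{\rm obl}\ge NK/192$ for every $\Delta$.*

*Proof.* For (a) and (b), use the losses of Lemma 1 and the schedule of Lemma 4. The protocol succeeds with probability at least $1/2$, so $\mathbb E[X]\ge K\sqrt k/96$.

The deadline is covered by $R\le3rK+1\le4rK$ epochs. Also, $N/(16Bk\Lambda^2)\le P\le N$. By (6), the first two terms of (5) sum to at most
$$\frac{2kR}P\le\frac{128\,Br\Lambda^2k^2K}N\le\frac{K\sqrt k}{192}.$$
Thus $2C/W\ge K\sqrt k/192$, and $W\ge N/5$ gives the stated bound. In case (a) the schedule is independent of the coins, so some fixed realization has at least this expected cost.

For (c), take $k=1$ and place the core, the relays and the base on a path in this order. Alternate between the odd and the even edges, which gives flooding time at most $N$. Declare an escape whenever a base worker becomes marked. Each escape requires at least $N/2$ transfers after the previous one. Lemma 1 gives $\mathbb E[X]\ge K/96$, and the bound follows. ∎

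### C. Discussions

In the proof of part (c), each escape also takes at least $N/2$ rounds. Inserting idle rounds shows that $\Omega(KD)$ rounds are necessary for every $D\ge N$, as in [6]. Thus $r$ measures the slowdown relative to this time bound.

The same schedule bounds the cost of one aggregation, whatever the transfers contain.

**Corollary 1:** *Let $r\ge1$, and let $k\ge1$ be an integer with $64Brk\Lambda^2\le N$ and $20k\Lambda^2\le D$. Consider oblivious schedules with $(B+1)^\Delta\ge N$, or adaptive schedules with $(B+1)^\Delta\ge4k$. Suppose that on each such schedule, with probability at least $1/2$, chains of transfers reach $v_1$ from all workers within $rD$ rounds. Then the worst-case expected number of transfers is at least $kN/27$.*

*Proof.* The deadline is covered by $R\le4r\le P\le N/8$ epochs, so (5) gives $\mathbb E[X]\le k/8+2C/W$. Success requires an escape of every core, so $\mathbb E[X]\ge k/2$. Hence $C\ge3kW/16\ge kN/27$. ∎

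For constant $B$ and $D\ge N$, hearing from everyone within $r$ flooding times therefore costs $\tilde\Omega(N^2/r)$ transfers without a coordinator.

## V. Algorithm Description

### A. Algorithm Overview

In each iteration, STA floods $q$ sampled gradient corrections, which costs $qN$ vectors. About once every $q$ iterations, it uses TMA to compute a full gradient.

With slowdown $r$, TMA may take about $rq$ flooding times. Without a coordinator, it then needs about $N^2/(rq)$ vectors. The cost per iteration is about $qN+N^2/(rq^2)$, and the two terms balance at $q=(N/r)^{1/3}$.

Whenever a vector is flooded, each worker pulls it only once. A flood therefore takes $D$ rounds and costs fewer than $N$ vectors.

### B. Token Merging Algorithm (TMA)

TMA maintains a set of *tokens*, which are partial sums of the inputs. Counted once each, the tokens always add up to the desired total.

> **Algorithm 1: TMA**
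>
> **Input:** one vector per worker, and an integer $1\le M\le N$.
>
> 1. Make each input a token.
> 2. While the number $n$ of tokens exceeds $M$, run the following phase.
>    - Spread every token to at least $s=\lceil2N/n\rceil$ holders.
>    - Flood the lists of holders as control messages.
>    - While some worker holds at least two tokens not yet merged in this phase, let the first such worker replace them by their sum. Set the sum aside until the next phase.
>    - Discard all copies of the merged tokens, and keep one copy of every other token.
> 3. Flood the remaining tokens. Every worker adds them up.

There are two rules for the spreading step.

**Coordinated rule.** For $D$ rounds, a worker that lacks a token pulls it from one neighbor that holds it. The spreading of a token stops once the announced graphs show that it has at least $s$ holders. For $\Delta=0$, the coordinator authorizes pulls only until there are exactly $s$ holders.

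**Local rule.** Repeat the following step $s$ times. A token is active if it has fewer than $s$ holders at the start of the step. For $D$ rounds, each of these initial holders offers it to one neighbor that lacks it, whenever there is one, until one of its offers is accepted. A worker accepts exactly one of the offers it receives for a token. In the next $D$ rounds, the lists of holders are flooded.

The size of the control messages is polynomial in $N$ and independent of $d$.

**Lemma 5:** *On every schedule of degree at most $B$ and flooding time at most $D$, TMA gives every worker the exact sum.*

(a) *With the coordinated rule and $M=1$, it uses $O(D\Lambda)$ rounds and $O(N(B+1)^\Delta\Lambda)$ vectors.*

(b) *With the local rule, it needs no coordinator and uses $O(DN/M)$ rounds and $O(N(M+\Lambda))$ vectors.*

*Proof.* Merging preserves the sum of the tokens. In each phase, $2\le s\le N$ and $ns\le3N$.

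The $n_0$ tokens left unmerged have disjoint holder sets, so $n_0\le N/s\le n/2$. The next phase has at most $n_0+(n-n_0)/2\le3n/4$ tokens. Hence there are $O(\Lambda)$ phases.

(a) A token that is never stopped reaches all workers within $D$ rounds. A stopped token has at least $s$ holders. For $\Delta\ge1$, let $t$ be the last round in which the token is pulled. It had fewer than $s$ holders after round $t-\Delta$, or at the start of the phase if that is later. Each round multiplies the number of holders by at most $B+1$, so it ends with at most $s(B+1)^\Delta$ holders. This bound also holds for $\Delta=0$. A phase thus takes $2D$ rounds and at most $3N(B+1)^\Delta$ vectors.

(b) In one step, the holder set of an active token at most doubles. It also grows by at least one. Otherwise, a journey from a holder to a non-holder would contain a contact between the two sets, and in that round an offer would be made and some offer accepted.

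Each token therefore ends with between $s$ and $2s$ holders. A phase takes $O(sD)$ rounds and at most $6N$ vectors. The token counts exceed $M$ and decrease geometrically, so the values of $s$ sum to at most $12N/M$. The final flood takes $D$ rounds and at most $MN$ vectors. ∎

### C. Sampled Training Algorithm (STA)

All workers keep identical copies of the iterates. Set $\theta=\kappa^{-1/2}$, $\beta=1/q$ and $\nu=2L\theta$.

> **Algorithm 2: STA**
>
> Set $\mathbf y=\mathbf z=\mathbf u=0$ and compute $\nabla F(\mathbf u)$ by TMA. Repeat the following $T=\lceil3\sqrt\kappa\ln(8\kappa/\epsilon)\rceil$ times.
>
> 1. Set $\mathbf x=\theta\mathbf z+\beta\mathbf u+(1-\theta-\beta)\mathbf y$.
> 2. Draw $q$ workers independently with probabilities $\alpha_i$. Each floods $\nabla F_i(\mathbf x)-\nabla F_i(\mathbf u)$. Let $\mathbf g$ be the average of these vectors plus $\nabla F(\mathbf u)$.
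> 3. Set $\mathbf z^+=(\nu\mathbf z+\mu\mathbf x-\mathbf g)/(\nu+\mu)$ and $\mathbf y^+=\mathbf x+\theta(\mathbf z^+-\mathbf z)$.
> 4. With probability $\beta$, *refresh*: set $\mathbf u^+=\mathbf y$ and compute $\nabla F(\mathbf u^+)$ by TMA. Otherwise, set $\mathbf u^+=\mathbf u$.
>
> Output $\mathbf z$. Abort if more than $4T/q$ refreshes are requested.

**Theorem 2:** *Suppose that Assumptions 1 and 2 hold and $\epsilon\le1/\kappa$. Let $q$ be an integer with $2\le q\le\min\{\sqrt\kappa,\sqrt N\}$. On every adaptive schedule of degree at most $B$ and flooding time at most $D$, STA is zero-respecting and meets the accuracy constraint of* (P1).

(a) *With the coordinated rule and $M=1$, it uses $O(KD\Lambda)$ rounds and $O\big(NK(q+(B+1)^\Delta\Lambda/q)\big)$ vectors.*

(b) *With the local rule and $M=q^2$, it needs no coordinator and uses $O\big(KD(1+N/q^3)\big)$ rounds and $O\big(NK(q+\Lambda)\big)$ vectors.*

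*Proof.* All vectors are linear combinations of gradients, so STA is zero-respecting. Its iterates do not depend on the schedule. We analyze them without the abort, following [15], [16]. Note that $\theta\le\beta\le1/2$.

Condition on the current iterates, and let $\mathbf e=\mathbf g-\nabla F(\mathbf x)$. Then $\mathbb E\,\mathbf e=0$. Smoothness and convexity of the $F_i$ give
$$
\mathbb E\|\mathbf e\|^2\le2L\beta\big(F(\mathbf u)-F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf u-\mathbf x\rangle\big).\tag{7}
$$
The point $\mathbf z^+$ minimizes $\langle\mathbf g,\cdot\rangle+\frac\mu2\|\cdot-\mathbf x\|^2+\frac\nu2\|\cdot-\mathbf z\|^2$. Writing $Z=\frac{\theta(\nu+\mu)}2\|\mathbf z-\mathbf w^*\|^2$, we obtain
$$
\theta\langle\mathbf g,\mathbf z^+-\mathbf w^*\rangle\le\frac{\theta\mu}2\|\mathbf w^*-\mathbf x\|^2+\frac\nu{\nu+\mu}Z-Z^+-L\theta^2\|\mathbf z^+-\mathbf z\|^2 .
$$
Smoothness of $F$ and Young's inequality give, respectively,
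$$
F(\mathbf y^+)\le F(\mathbf x)+\theta\langle\nabla F(\mathbf x),\mathbf z^+-\mathbf z\rangle+\frac{L\theta^2}2\|\mathbf z^+-\mathbf z\|^2,
$$
$$
-\theta\langle\mathbf e,\mathbf z^+-\mathbf z\rangle-\frac{L\theta^2}2\|\mathbf z^+-\mathbf z\|^2\le\frac{\|\mathbf e\|^2}{2L}.
$$
Combining the last three inequalities and taking expectations yields
$$
\mathbb E[F(\mathbf y^+)+Z^+]\le F(\mathbf x)+\theta\langle\nabla F(\mathbf x),\mathbf w^*-\mathbf z\rangle+\frac{\theta\mu}2\|\mathbf w^*-\mathbf x\|^2+\frac{\nu Z}{\nu+\mu}+\frac{\mathbb E\|\mathbf e\|^2}{2L}.
$$
By the definition of $\mathbf x$,
$$\theta(\mathbf w^*-\mathbf z)=\theta(\mathbf w^*-\mathbf x)+\beta(\mathbf u-\mathbf x)+(1-\theta-\beta)(\mathbf y-\mathbf x).$$
We apply strong convexity to the first term, (7) to the second and convexity to the third. With $Y=F(\mathbf y)-F^*$ and $H=F(\mathbf u)-F^*$, this gives
$$
\mathbb E[Y^++Z^+]\le(1-\theta-\beta)Y+\beta H+\frac\nu{\nu+\mu}Z .
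$$

Also, $\mathbb E[H^+]=\beta Y+(1-\beta)H$. Let $\Psi=Y+\omega H+Z$, where $\omega=1+\theta/(2\beta)\le3/2$. Since $\mu/(\nu+\mu)\ge\theta/3$,
$$
\mathbb E[\Psi^+]\le\Big(1-\frac\theta2\Big)Y+\Big(\omega-\frac\theta2\Big)H+\frac\nu{\nu+\mu}Z\le\Big(1-\frac\theta3\Big)\Psi .
$$

Initially $\Psi\le2L\|\mathbf w^*\|^2$, and always $Z\ge\mu\|\mathbf z-\mathbf w^*\|^2$. After $T$ iterations, therefore, $\mathbb E\|\mathbf z-\mathbf w^*\|^2\le\frac\epsilon4\|\mathbf w^*\|^2$. By Markov's inequality, an inaccurate output and an abort each have probability at most $1/4$.

Finally, $q\le T=O(K)$, and there are at most $1+4T/q=O(K/q)$ calls to TMA. The sampled corrections take $TD$ rounds and at most $TqN$ vectors. Lemma 5 gives both parts. ∎

### D. The Time–Communication Trade-off

**Theorem 3:** *There is an absolute constant $c$ with the following property. Let $N\ge64$, $D\ge N$, $\kappa\ge N$, $\epsilon\le1/\kappa$ and $c\Lambda\le r\le N$. For $\Delta\in\{0,1,\dots,\infty\}$, put*
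$$Q=\min\big\{(B+1)^{\Delta/2},\,(N/r)^{1/3}\big\}.$$
*Then the value of* (P1) *over zero-respecting protocols satisfies*
$$
\Omega\!\left(\frac{NKQ}{(B\Lambda^2)^{1/3}}\right)\ \le\ C_{\rm adp}\ \le\ O(NKQ\Lambda).
$$
*The same bounds hold for $C_{\rm obl}$ when $\Delta=0$ or $(B+1)^\Delta\ge N$.*

*Proof.* For the lower bound, take
$$k=\Big\lfloor\min\Big\{\tfrac14(B+1)^\Delta,\ \big(N/(2^{15}Br\Lambda^2)\big)^{2/3}\Big\}\Big\rfloor .$$
If $k\ge1$, then (6) holds because $D\ge N$, and $\sqrt k=\Omega(Q/(B\Lambda^2)^{1/3})$. We apply Theorem 1(b), or Theorem 1(a) when $(B+1)^\Delta\ge N$. If $k=0$, which includes the case $\Delta=0$, then $Q=O((B\Lambda^2)^{1/3})$ and Theorem 1(c) suffices.

For the upper bound, let $c_1\ge1$ be a constant valid in both round bounds of Theorem 2, and set $c=2c_1$.

- If $Q=(B+1)^{\Delta/2}$, use Theorem 2(a) with $q=\max\{2,\lceil Q\rceil\}$.
- Otherwise, use Theorem 2(b) with $q=\lceil(2c_1N/r)^{1/3}\rceil$.

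In both cases $2\le q\le N^{1/3}+1\le\sqrt N\le\sqrt\kappa$. The protocol stops within $rKD$ rounds and transfers $O(NKQ\Lambda)$ vectors. ∎

## VI. Conclusion

Under the assumptions of Theorem 3 and for constant $B$, a real-time coordinator saves a factor of $\tilde\Theta((N/r)^{1/3})$ in communication, although it never handles a model. Without a coordinator, halving the communication requires about eight times the completion time, up to logarithmic factors. Against adaptive contacts, the cost grows as $(B+1)^{\Delta/2}$ with the coordinator's delay, and the benefit disappears near $\Delta=\frac23\log_{B+1}(N/r)$.

These results are asymptotic and concern the worst case. The hard schedules have disconnected snapshots, and the cost counts vectors rather than bits. The lower bounds remain valid if each contact may carry only one vector, but our algorithms may bundle several. We have not determined the optimal cost under that restriction, for always-connected contacts, or for oblivious schedules with an intermediate delay.

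## References

[1] Y. Shi, Q. Ma, Y. Xu, J. Zhou, M. Hu, Y. Liao, and H. Xu, "DySTop: Dynamic staleness control and topology construction for asynchronous decentralized federated learning," arXiv:2508.01996, 2025.

[2] J. Wang, A. K. Sahu, Z. Yang, G. Joshi, and S. Kar, "MATCHA: Speeding up decentralized SGD via matching decomposition sampling," in *Indian Control Conference*, 2019.

[3] Y. Liao, Y. Xu, H. Xu, M. Chen, L. Wang, and C. Qiao, "Asynchronous decentralized federated learning for heterogeneous devices," *IEEE/ACM Trans. Networking*, 2024.

[4] Q. Ma, J. Liu, Q. Jia, X. Zhou, Y. Hu, and R. Xie, "Dynamic staleness control for asynchronous federated learning in decentralized topology," in *WASA*, 2024.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

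[7] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

[8] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Mathematical Programming*, 2018.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

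[14] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[15] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *ALT*, 2020.

[16] X. Qian, Z. Qu, and P. Richtárik, "L-SVRG and L-Katyusha with arbitrary sampling," *JMLR*, 2021.

[17] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *STOC*, 2010.

[18] B. Haeupler and D. R. Karger, "Faster information dissemination in dynamic networks via network coding," in *PODC*, 2011.

[19] M. Ahmadi, F. Kuhn, S. Kutten, A. R. Molla, and G. Pandurangan, "The communication cost of information spreading in dynamic networks," in *ICDCS*, 2019.

[20] Q. Bramas, T. Masuzawa, and S. Tixeuil, "Distributed online data aggregation in dynamic graphs," arXiv:1602.01065, 2016.

[21] C. Georgiou, S. Gilbert, R. Guerraoui, and D. R. Kowalski, "On the complexity of asynchronous gossip," in *PODC*, 2008.

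[22] R. G. Gallager, P. A. Humblet, and P. M. Spira, "A distributed algorithm for minimum-weight spanning trees," *ACM TOPLAS*, 1983.

[23] T. Spyropoulos, K. Psounis, and C. S. Raghavendra, "Spray and wait: An efficient routing scheme for intermittently connected mobile networks," in *ACM SIGCOMM Workshop on Delay-Tolerant Networking*, 2005.
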